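\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{\LARGE \bf A Short Proof of the Mitra--Sundaram Theorem on Secure Distributed State Estimation over Time-varying Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the estimation of a noiseless LTI system with real, distinct eigenvalues by a sensor network in which each honest node has at most $f$ Byzantine neighbors. Mitra and Sundaram showed that their sliding-window algorithm converges exponentially if (i) the baseline graph is strongly $(2f+1)$-robust with respect to the sensors that detect each unstable or marginally stable mode, and (ii) each link used by the algorithm is available at least once in every $T+1$ consecutive steps. We give a short, self-contained proof. Once errors are divided by the growth of the mode, an update never produces an error larger than its worst honest input, and the theorem follows by counting elapsed time. The resulting bound omits the network-size factor of the original and is attained on an example. We also give a short proof of their mean-square stability theorem for independent erasure channels, under its original conditions on robustness and erasure probability.
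\end{abstract}

\section{Introduction}
Consider a network of sensors that must track a possibly unstable process, although each sensor measures only part of it. Some sensors lie, and the links between the others work only intermittently. Mitra and Sundaram \cite{MS18} proposed a natural rule for this situation. A node stores the latest estimate from each of certain designated neighbors, propagates these estimates to the present time using the plant model, discards the extreme ones, and averages the rest. Their main result \cite[Theorem~1]{MS18} states that this rule converges, and bounds its error at an explicit exponential rate. The subject of this paper is a simpler proof of that result.

\textbf{Related Work:} The mode-by-mode architecture and its graph conditions originate in \cite{MS16}. They have been extended to arbitrary spectra \cite{MS19}, mobile agents \cite{MRBS19}, trusted and diverse nodes \cite{MGSA}, and spoofing attacks \cite{Safi}. A different algorithm for time-varying graphs, based on the age of information, appears in \cite{MRBS20}.

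The proof in \cite{MS18} writes each retained adversarial value as a convex combination of two honest ones. This yields a new set of weights and a linear, time-varying error recursion with delays. The recursion is estimated term by term for nodes one level away from the sources, and the other levels are treated by analogy.

We keep the induction on levels from \cite{MS18}, and replace the rest by two known ideas. The first is that discarding extreme values preserves any interval containing the honest values. This is basic to approximate agreement and resilient consensus \cite{Dolev,LeBlanc}, and it is used in this form in the proof of \cite[Lemma~1]{UP}. The second is to factor out the free motion of the plant, as is done in the synchronization of linear systems \cite{SS}.

\textbf{Contributions:} In Section~\ref{sec:analysis}, we prove \cite[Theorem~1]{MS18} under its original hypotheses: real, distinct eigenvalues, $f$-local adversaries, strong $(2f+1)$-robustness, and links that recur within $T+1$ steps. The proof rests on one scalar inequality, \eqref{eq:max}, which contains no weights, adversarial values, or amplification factors. All levels are covered by the same computation. For a node at level $q$ in a network of $N$ nodes, the proof removes the factor $(N-2f-1)^q$ from the original bound, and we show that the remaining bound can hold with equality. In Section~\ref{sec:erasure}, we give short proofs of the results of \cite{MS18} on erasure channels, again under their original hypotheses. The only outside result we use is the classical eigenvector test for detectability.

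\section{System and Attack Model}
The model is that of \cite{MS18}.

\textbf{Notation:} The baseline network is a directed graph $\mathcal{G}=(\mathcal{V},\mathcal{E})$ on $N$ nodes. The neighbors of node $i$, i.e., the nodes that can send to it, form the set $\mathcal{N}_i=\{l:(l,i)\in\mathcal{E}\}$. We write $\rho(\cdot)$ for the spectral radius and $E[\cdot]$ for expectation.

\textbf{System Model:} For $k=0,1,\dots$, the state $\mathbf{x}[k]\in\mathbb{R}^n$ and the measurement of node $i$ obey
\begin{equation}
\mathbf{x}[k+1]=\mathbf{A}\mathbf{x}[k],\qquad \mathbf{y}_i[k]=\mathbf{C}_i\mathbf{x}[k].
\label{eq:plant}
\end{equation}

\textbf{Adversary Model:} A fixed, unknown set $\mathcal{A}\subset\mathcal{V}$ is Byzantine. Its members know the system, the network and the algorithm. They may collude, stay silent, or send different false values and time-stamps to different nodes. The nodes of $\mathcal{R}=\mathcal{V}\setminus\mathcal{A}$ are called \emph{regular}. The set $\mathcal{A}$ is \emph{$f$-local}, meaning that $|\mathcal{N}_i\cap\mathcal{A}|\le f$ for every $i\in\mathcal{R}$.

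\textbf{Objective:} Each regular node $i$ must produce an estimate $\hat{\mathbf{x}}_i[k]$ such that $\hat{\mathbf{x}}_i[k]-\mathbf{x}[k]\to0$.

\section{Preliminaries}
\begin{assumption}
The eigenvalues $\lambda_1,\dots,\lambda_n$ of $\mathbf{A}$ are real and distinct.
\label{as:spec}
\end{assumption}

In suitable coordinates $\mathbf{z}=\mathbf{V}\mathbf{x}$, the plant therefore reads
\begin{equation}
z^{(j)}[k+1]=\lambda_jz^{(j)}[k],\qquad \mathbf{y}_i[k]=\bar{\mathbf{C}}_i\mathbf{z}[k].
\label{eq:diag}
\end{equation}
Node $i$ keeps an estimate $\hat z^{(j)}_i[k]$ of each component and sets $\hat{\mathbf{x}}_i=\mathbf{V}^{-1}\hat{\mathbf{z}}_i$. We write $e^{(j)}_i[k]=\hat z^{(j)}_i[k]-z^{(j)}[k]$.

\begin{definition}(\textbf{Source nodes})
Node $i$ \emph{detects} $\lambda_j$ if $|\lambda_j|<1$ or the $j$-th column of $\bar{\mathbf{C}}_i$ is non-zero. The nodes that detect $\lambda_j$ are its \emph{sources}, and form the set $\mathcal{S}_j$. Let $\Omega_U(\mathbf{A})$ be the set of eigenvalues $\lambda_j$ with $\mathcal{S}_j\ne\mathcal{V}$. These all satisfy $|\lambda_j|\ge1$.
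\end{definition}

The next two lemmas set up the algorithm. They go back to \cite{MS16} (see also \cite{MS19,MGSA}), and we include their proofs.

\begin{lemma}
Under Assumption~\ref{as:spec}, each regular node can estimate the modes it detects by a Luenberger observer that uses only its own measurements. For each $j$, there are then constants $\beta^{(j)}>0$ and $\gamma^{(j)}\in(0,1)$ such that
\begin{equation}
|e^{(j)}_i[k]|\le\beta^{(j)}(\gamma^{(j)})^k,\qquad i\in\mathcal{S}_j\cap\mathcal{R},\ k\ge0.
\label{eq:source}
\end{equation}
\label{lem:local}
\end{lemma}
\begin{proof}
Let $\mathbf{F}$ be the diagonal matrix of the eigenvalues that node $i$ detects, and let $\mathbf{H}$ consist of the corresponding columns of $\bar{\mathbf{C}}_i$. The other columns vanish, so $\mathbf{y}_i$ is the output of the subsystem $(\mathbf{F},\mathbf{H})$. The eigenvector test \cite{Hespanha} states that a gain $\mathbf{L}$ with $\rho(\mathbf{F}-\mathbf{LH})<1$ exists if and only if no eigenvector of $\mathbf{F}$ with eigenvalue of modulus at least $1$ lies in $\ker\mathbf{H}$. This condition holds, since the eigenvectors of $\mathbf{F}$ lie on the coordinate axes. The error of the observer with gain $\mathbf{L}$ is multiplied by $\mathbf{F}-\mathbf{LH}$ at each step, so it decays exponentially. Take the largest constants over the finitely many nodes.
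\end{proof}

The other nodes learn $z^{(j)}$ through a subgraph of the following kind.

\begin{definition}(\textbf{Mode Estimation Directed Acyclic Graph})
An \emph{$r$-MEDAG} $\mathcal{G}_j$ for $\lambda_j$ is a subgraph of $\mathcal{G}$ in which each $i\in\mathcal{R}\setminus\mathcal{S}_j$ has a set $\mathcal{N}^{(j)}_i$ of at least $r$ neighbors, called its \emph{parents}, and $\mathcal{R}$ is partitioned into \emph{levels} $0,1,2,\dots$ as follows. Level $0$ is $\mathcal{S}_j\cap\mathcal{R}$, and the regular parents of a node at level $q\ge1$ have levels below $q$. We denote the set of regular parents by $\mathcal{P}^{(j)}_i=\mathcal{N}^{(j)}_i\cap\mathcal{R}$.
\end{definition}

\begin{definition}(\textbf{Strong robustness})
The graph $\mathcal{G}$ is \emph{strongly $r$-robust w.r.t.\ $\mathcal{S}_j$} if every non-empty set $\mathcal{C}\subseteq\mathcal{V}\setminus\mathcal{S}_j$ contains a node with at least $r$ neighbors outside $\mathcal{C}$.
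\end{definition}

\begin{lemma}
A graph that is strongly $r$-robust w.r.t.\ $\mathcal{S}_j$ contains an $r$-MEDAG for $\lambda_j$.
\label{lem:medag}
\end{lemma}
\begin{proof}
Start a list with the sources. While unlisted nodes remain, one of them has at least $r$ listed neighbors. Append it, and make those neighbors its parents. Finally, give the regular non-source nodes the levels $1,2,\dots$ in the order in which they were listed.
\end{proof}

The MEDAGs are fixed before estimation starts. Our results hold for any choice of MEDAGs and levels, not only the one just constructed.

\section{Secure State Estimation over Time-varying Networks}
Fix a $(2f+1)$-MEDAG $\mathcal{G}_j$ for each $\lambda_j\in\Omega_U(\mathbf{A})$. At time $k$, only a subset $\mathcal{E}[k]\subseteq\mathcal{E}$ of the links is available. Each regular node sends its current estimates, stamped with $k$, over its available outgoing links.

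\begin{assumption}
There is an integer $T\ge1$ such that, for all $k\ge T$, every edge of every $\mathcal{G}_j$ belongs to $\mathcal{E}[k-T]\cup\dots\cup\mathcal{E}[k]$.
\label{as:window}
\end{assumption}

In the Sliding Window Local-Filtering based Secure Estimation (SW-LFSE) algorithm of \cite{MS18}, the sources of $\lambda_j$ run the observers of Lemma~\ref{lem:local}. Every other regular node $i$ performs two steps at time $k$.
\begin{enumerate}
\item For each parent $l$, it takes the received estimate with the latest time-stamp, say $\phi_{il}[k]$, and forms
\[
\bar z^{(j)}_{il}[k]=\lambda_j^{\,k-\phi_{il}[k]}\,\hat z^{(j)}_l[\phi_{il}[k]].
\]
It uses $0$ if no time-stamped estimate is available. For $l\in\mathcal{A}$, we regard $\bar z^{(j)}_{il}[k]$ as an arbitrary real number.
\item It removes the $f$ largest and the $f$ smallest of these values. With $\mathcal{M}^{(j)}_i[k]$ denoting the parents that remain, it sets
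\begin{equation}
\hat z^{(j)}_i[k+1]=\lambda_j\sum_{l\in\mathcal{M}^{(j)}_i[k]}w^{(j)}_{il}[k]\,\bar z^{(j)}_{il}[k],
\label{eq:update}
\end{equation}
for any non-negative weights that sum to one.
\end{enumerate}

We use Assumption~\ref{as:window} only through its immediate consequence
\begin{equation}
k-T\le\phi_{il}[k]\le k,\qquad l\in\mathcal{P}^{(j)}_i,\ k\ge T.
\label{eq:age}
\end{equation}
We use Step 2 only through the following standard fact.

\begin{lemma}
Suppose that at least $2f+1$ real numbers are given, and that all but at most $f$ of them lie in an interval $I$. After the $f$ largest and the $f$ smallest are removed, any convex combination of the rest lies in $I$.
\label{lem:trim}
\end{lemma}
\begin{proof}
At most $f$ of the numbers lie above $I$. They exceed all the others, so they are removed. Likewise, those below $I$ are removed. The rest lie in $I$, which is convex.
\end{proof}

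\section{Analysis of the SW-LFSE Algorithm}
\label{sec:analysis}
We now state and prove the main theorem.

\begin{theorem}
Consider the system \eqref{eq:plant} under Assumptions~\ref{as:spec} and~\ref{as:window}, with $\mathcal{G}$ strongly $(2f+1)$-robust w.r.t.\ $\mathcal{S}_j$ for each $\lambda_j\in\Omega_U(\mathbf{A})$. For every $f$-local Byzantine set and every behavior of its members, the SW-LFSE algorithm has the following properties.
\begin{itemize}
\item (\textbf{Asymptotic Stability}) For every $i\in\mathcal{R}$, $\|\hat{\mathbf{x}}_i[k]-\mathbf{x}[k]\|\to0$ as $k\to\infty$.
\item (\textbf{Rate of Convergence}) If $i\in\mathcal{R}$ is at level $q$ of $\mathcal{G}_j$, then for all $k\ge(T+1)q$,
\begin{equation}
|e^{(j)}_i[k]|\le\beta^{(j)}\left(\frac{|\lambda_j|}{\gamma^{(j)}}\right)^{(T+1)q}(\gamma^{(j)})^k,
\label{eq:rate}
\end{equation}
where $\beta^{(j)}$ and $\gamma^{(j)}$ are the constants in \eqref{eq:source}.
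\end{itemize}
\label{thm:main}
\end{theorem}

\begin{proof}
Fix $\lambda_j\in\Omega_U(\mathbf{A})$ and drop the index $j$. Put
\[
\varepsilon_i[k]=|e_i[k]|/|\lambda|^k,\qquad\theta=\gamma/|\lambda|\in(0,1).
\]
Let $i$ be a regular non-source node and let $k\ge T$. Since $z[k]=\lambda^{k-\phi}z[\phi]$, a regular parent $l$ with stamp $\phi$ supplies a value at distance $|\lambda|^k\varepsilon_l[\phi]$ from $z[k]$. At most $f$ parents are not regular, so by Lemma~\ref{lem:trim} the sum in \eqref{eq:update} is no farther from $z[k]$ than the largest of these distances. As $z[k+1]=\lambda z[k]$, this says that
\begin{equation}
\varepsilon_i[k+1]\le\max_{l\in\mathcal{P}_i}\,\varepsilon_l[\phi_{il}[k]].
\label{eq:max}
\end{equation}
We show by induction on $q$ that every regular node of level at most $q$ satisfies
\begin{equation}
\varepsilon_i[k]\le\beta\,\theta^{\,k-(T+1)q},\qquad k\ge(T+1)q.
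\label{eq:claim}
\end{equation}
By \eqref{eq:source} and $\theta<1$, the regular sources satisfy \eqref{eq:claim} for every $q$, which settles $q=0$. For any other such node, the regular parents have level at most $q-1$. By \eqref{eq:age}, their stamps at time $k-1\ge T$ are at least $k-(T+1)\ge(T+1)(q-1)$. Hence \eqref{eq:max} and the induction hypothesis give
\[
\varepsilon_i[k]\le\beta\,\theta^{\,k-(T+1)-(T+1)(q-1)}=\beta\,\theta^{\,k-(T+1)q}.
\]
Multiplying \eqref{eq:claim} by $|\lambda|^k$ gives \eqref{eq:rate}. By \eqref{eq:source} and \eqref{eq:rate}, every component of the error of every regular node tends to zero.
\end{proof}

\begin{remark}
The bound in \cite[Theorem~1]{MS18} is the right side of \eqref{eq:rate} multiplied by $(N-2f-1)^q$, with the same constants and the same range of $k$. A regular non-source node has at least $2f+1$ parents other than itself, so $N-2f-1\ge1$. Thus Theorem~\ref{thm:main} contains the original statement.
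\end{remark}

\begin{remark}
To see why \eqref{eq:max} is so simple, read $\lambda^{-k}\hat z_i[k]$ as a guess of the constant $z[0]$. Its error has magnitude $\varepsilon_i[k]$. Storing and propagating an estimate leave this guess unchanged, and filtering cannot make it worse than the worst regular input. A node at level $q$ is therefore as accurate as the sources were guaranteed to be $(T+1)q$ steps earlier.
\end{remark}

The same proof covers delays.

\begin{corollary}
In Theorem~\ref{thm:main}, replace Assumption~\ref{as:window} by the following: all links are always available, and each message between regular nodes arrives at most $T$ steps after it is sent. Then both conclusions still hold.
\end{corollary}
\begin{proof}
The message sent at time $k-T$ has arrived by time $k$, so \eqref{eq:age} holds.
\end{proof}

We close this section by showing that \eqref{eq:rate} cannot be improved in general.

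\begin{example}
Take $x[k+1]=\lambda x[k]$ with $\lambda\ge1$, and no adversaries. Arrange the nodes in layers $0,1,\dots,Q$ of size $2f+1$. Each node of layer $q\ge1$ has the nodes of layer $q-1$ as its parents. Only layer $0$ measures the state, with $y_i=x$, observer gain $\lambda-\gamma$ and initial error $\beta$, so its error is $\beta\gamma^k$. Let the links be available exactly at the multiples of $T+1$.

Assumption~\ref{as:window} holds. So does strong $(2f+1)$-robustness: in any non-empty set of non-source nodes, a node from the lowest layer represented has all its parents outside the set. If $k$ is a positive multiple of $T+1$, the update at time $k-1$ uses the stamp $k-(T+1)$ for every parent. By induction on $q$, every node of layer $q$ has error
\[
\lambda^{(T+1)q}\,\beta\,\gamma^{\,k-(T+1)q}
\]
at each multiple $k\ge(T+1)q$ of $T+1$. This is equality in \eqref{eq:rate}.
\end{example}

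\section{Secure State Estimation over Analog Erasure Channels}
\label{sec:erasure}
We now turn to the two random channel models of \cite{MS18}, which follow \cite{Elia}. In both, each link suffers an erasure with probability $p$ at each time, independently across links and times. The initial state, the initial estimates, the set $\mathcal{A}$ and the MEDAGs are deterministic.

\subsection{Channels with no delay}
Here an erased packet is lost, and any other packet arrives at once. The nodes use the memoryless rule of \cite{MS18}. If a regular node $i\notin\mathcal{S}_j$ hears from at least $2f+1$ parents at time $k$, it applies Step 2 to the values just received. Otherwise it runs open-loop: $\hat z^{(j)}_i[k+1]=\lambda_j\hat z^{(j)}_i[k]$. The following is \cite[Theorem~2]{MS18}.

\begin{theorem}
Let Assumption~\ref{as:spec} hold, and let $m\ge3$ be an integer. For each $\lambda_j\in\Omega_U(\mathbf{A})$, let $\mathcal{G}$ be strongly $(mf+1)$-robust w.r.t.\ $\mathcal{S}_j$, and let the nodes use an $(mf+1)$-MEDAG. Put $d=(m-1)f+1$ and
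\[
\bar p=\sum_{s=0}^{2f}\binom{d}{s}(1-p)^sp^{\,d-s}.
\]
If $\rho(\mathbf{A})^2\bar p<1$, then under any $f$-local Byzantine attack the memoryless rule gives $E[\|\hat{\mathbf{x}}_i[k]-\mathbf{x}[k]\|^2]\to0$ for every $i\in\mathcal{R}$.
\label{thm:mss}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:local}, it suffices to treat one $\lambda_j\in\Omega_U(\mathbf{A})$. Drop the index $j$. For a regular non-source node $i$, let $D_i[k]$ be the indicator that at most $2f$ of the links from $\mathcal{P}_i$ deliver at time $k$. Since $|\mathcal{P}_i|\ge d$, we have $E[D_i[k]]\le\bar p$.

If node $i$ runs open-loop, then $D_i[k]=1$ and $e_i[k+1]=\lambda e_i[k]$. Otherwise, Lemma~\ref{lem:trim} gives $|e_i[k+1]|\le|\lambda|\max_{l\in\mathcal{P}_i}|e_l[k]|$. Induction on $k$ therefore shows that $e_i[k]^2\le b_i[k]$ for all $i\in\mathcal{R}$, where $b_i[k]=e_i[k]^2$ at the sources, while at the other nodes $b_i[0]=e_i[0]^2$ and
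\[
b_i[k+1]=\lambda^2D_i[k]\,b_i[k]+\lambda^2\sum_{l\in\mathcal{P}_i}b_l[k].
\]
The variable $b_i[k]$ depends only on the erasures before time $k$, so it is independent of $D_i[k]$. Hence
\[
E[b_i[k+1]]\le\lambda^2\bar p\,E[b_i[k]]+\lambda^2\sum_{l\in\mathcal{P}_i}E[b_l[k]].
\]
Since $\lambda^2\bar p<1$, the sequence $E[b_i[k]]$ tends to zero whenever those of the regular parents do. It tends to zero at the sources by \eqref{eq:source}, and so at every level by induction.
\end{proof}

\begin{remark}
The proof in \cite{MS18} argues that the errors are independent of the decision to run open-loop, a decision that the adversaries can influence. The sequences $b_i$ do not involve the adversaries' messages, so no such argument is needed here. The messages may even be arbitrary measurable functions of the whole erasure sequence, including its future.
\end{remark}

\subsection{Channels with erasure and delay}
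In the second model, an erasure at time $k$ causes the link to deliver the message sent at time $k-\tau$ instead of the current one, for some random $\tau\in\{1,\dots,T\}$. We recover \cite[Proposition~1]{MS18}.

\begin{proposition}
In Theorem~\ref{thm:main}, replace Assumption~\ref{as:window} by this channel model on every link of $\mathcal{G}$. Then both conclusions hold on every sample path.
\end{proposition}
\begin{proof}
At each time $k\ge T$, every regular parent delivers a message with a stamp in $[k-T,k]$. Thus \eqref{eq:age} holds.
\end{proof}

\section{Conclusion}
We gave a short proof of the convergence theorem of \cite{MS18} for the SW-LFSE algorithm, under its original assumptions. After normalization, the error of a node is at most the worst error among the stored estimates of its regular parents, and each level costs at most $T+1$ steps of age. This yields a bound that has no network-size factor and can be attained. The same filtering lemma, combined with a comparison sequence that the adversaries cannot affect, gives the mean-square theorem for erasure channels.

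\end{document}
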